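# Typical Singular Solutions of Large Corank Survive All C²-Small Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Covering theorems based on 2-regularity, or on Gfrerer's regularity, show that a singular solution of an equation survives the perturbations in some cone, with a square-root estimate. We ask how much is covered altogether. Fix the first derivative at a solution of a system with at least as many unknowns as equations, and let $k$ be its corank. We prove that, for all second derivatives outside a set of standard Gaussian measure $O(1/k)$, the solution survives every perturbation that is small in $C^2$, with a square-root estimate. In particular, a whole neighborhood is covered. For square systems of odd corank, this happens although the local degree is zero and no regular zero exists. The core result says that, with probability $1-O(1/k)$, a Gaussian quadratic mapping of $\mathbb R^k$ into itself remains surjective after the addition of any linear mapping. We also allow up to a small multiple of $k/\log k$ inequality constraints, provided the null space of the derivative contains a sufficiently interior direction. With the same probability, every perturbation direction outside the range of the derivative is then covered. An application to complementarity systems is given.

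**Keywords** Singular Solution · Covering · 2-Regularity · Constrained Equation · Random Quadratic Mapping · Complementarity Problem

**Mathematics Subject Classification (2010)** 47J07 · 49J53 · 60G15 · 90C31

## 1 Introduction

Let $\bar u$ be a solution of the *constrained equation*

$$F(u)=0,\qquad u\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is of class $C^2$, $n\ge m$, and $\Omega\subset\mathbb R^n$ is closed. Put $A:=F'(\bar u)$, and suppose that the *corank* $k:=m-\operatorname{rank}A$ is positive. Metric regularity then fails, and the natural substitute for Lipschitzian stability is the estimate

$$\operatorname{dist}[\bar u,F^{-1}(y)\cap\Omega]\le c\sqrt{|y|}. \tag{2}$$

The basic problem is to find the right-hand sides $y$ near $0$ for which (2) holds.

The standard tool is *2-regularity* in a direction $w\in\ker A$,

$$\operatorname{im}A+F''(\bar u)[w,\ker A]=\mathbb R^m. \tag{3}$$

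Without constraints, it gives (2) in a conic neighborhood of each $x\in\frac12F''(\bar u)[w,w]+\operatorname{im}A$; see [4,5,8]. Convex constraints are treated in [1], and higher orders in [14]. Izmailov and Jelitte [7] extended such results to set-valued mappings by means of the regularity concept of Gfrerer [6]. After their Corollary 1, they propose to enlarge the covered region by taking the union over the admissible directions.

How large can that union be expected to be? A single direction covers a whole neighborhood if $x=0$ is admissible, that is, if $w$ is a *regular zero* of the second-order term. For square systems this never happens. The other standard argument uses a nonzero topological degree [3], but the degree of a quadratic mapping vanishes in odd dimensions. Together with the example $u^2=y$, this suggests that a singular solution usually withstands only some of the perturbations.

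We show that the opposite is true for large corank. Fix $A$, and equip the second derivatives with the standard Gaussian measure. Each of the following statements holds outside a set of measure $O(1/k)$.

- A quadratic mapping $Q:\mathbb R^k\to\mathbb R^k$ has the property that $Q(w)+Lw=y$ is solvable in real $w$ for *all* matrices $L$ and *all* vectors $y$ (Theorem 1).
- If $\Omega=\mathbb R^n$, every mapping sufficiently close to $F$ in $C^2$ has a zero near $\bar u$, with a square-root estimate. In particular, (2) holds for all small $y$ (Theorem 3).
- Let $\Omega$ be given by at most $c_0k/\log k$ smooth inequalities, and let $\ker A$ contain a unit direction entering $\Omega$ with relative margin greater than $1/k$. Then the cones supplied by 2-regular directions contain every direction outside $\operatorname{im}A$. Moreover, (2) holds for all small $y$ outside a region of thickness $O(|y|^2)$ around $\operatorname{im}A$ (Theorem 4 and Remark 1).

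These are statements about large corank and unstructured second derivatives. The constants are not optimized, and nothing is claimed for small $k$.

The proofs rest on one observation. A square quadratic mapping has no regular zero, but it typically has very many *near-zeros* on the unit sphere, and each of them covers almost a half-space. We show that the normals of these half-spaces are spread widely enough to handle all perturbations at once.

Section 2 fixes the notation. Section 3 derives covering from the existence of suitable near-zeros, and Section 4 studies their distribution. The main results are in Section 5. Section 6 compares them with earlier work and discusses their limits. Section 7 deals with complementarity systems.

## 2 Basic Definitions

We write $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the closed unit ball. The orthogonal projector onto a subspace $E$ is $P_E$. The letter $C$ denotes absolute constants that may change from line to line.

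Let $\mathscr Q_k$ be the space of quadratic mappings

$$Q(u)=(u^\top H_1u,\dots,u^\top H_ku),\qquad H_i=H_i^\top\in\mathbb R^{k\times k},$$

with $|Q|^2=\sum_i|H_i|^2$. We regard $Q$ as a tensor, so that $\langle Q,b\otimes u\otimes u\rangle=b^\top Q(u)$. For $b\in\mathbb R^k$ put $H_b:=\sum_ib_iH_i$. A *Gaussian* $Q$ is a standard Gaussian vector in $\mathscr Q_k$. Thus the $H_i$ are independent, with entries of variance $1$ on the diagonal and $1/2$ off it. The subspace

$$\mathscr D(Q):=\{Q'(a)\mid a\in\mathbb R^k\}\subset\mathbb R^{k\times k}$$

consists of the linear terms that a translation of the variable can remove.

**Definition 1** An open cone $K\subset\mathbb R^k$ is *$d$-wide* if $E_0+e+k^{-1}\mathbb B\subset K$ for some subspace $E_0$ of codimension $d$ and some unit vector $e$.

For instance, $\mathbb R^k$ is $0$-wide and $\mathbb R^{k-d}\times(0,\infty)^d$ is $d$-wide for $k\ge2$.

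We use two standard facts from [17]. First, if $g$ is standard Gaussian and $N\succeq0$, then

$$\mathbb P\big(|g^\top Ng-\operatorname{tr}N|\ge t\big)\le2\exp\Big(-\frac1C\min\Big\{\frac{t^2}{\|N\|\operatorname{tr}N},\frac t{\|N\|}\Big\}\Big). \tag{4}$$

Second, the unit sphere of $\mathbb R^l$ has a $\frac14$-net with at most $9^l$ points. The norm of a quadratic, bilinear or trilinear form is at most four times its largest modulus on that net. A union bound over such a net will be called a *net argument*.

We also use the Wiener chaos decomposition $f=\sum_jf_j$ of a square-integrable function of $Q$; see [9]. If $Q,\widetilde Q$ are standard Gaussian with cross-covariance $\rho I$, then

$$\mathbb E f(Q)g(\widetilde Q)=\sum_j\rho^j\,\mathbb Ef_jg_j.$$

An element $f_j$ of the $j$-th chaos has a unique symmetric kernel $V\in\mathscr Q_k^{\otimes j}$, and $\mathbb Ef_j^2=j!\,|V|^2$. By the *diagram formula*, the expectation of a product of such elements is a sum of contractions of their kernels. The sum runs over the pairings of indices in which no pair belongs to a single kernel.

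## 3 Near-Zeros of Quadratic Mappings

This section is deterministic. Fix $M\ge100$, put $\delta:=M^{-20}$, and let $Q\in\mathscr Q_k$ satisfy $|Q|\le M$.

**Definition 2** A pair $(u,\nu)$ of unit vectors is a *near-zero* of $Q$ if

$$|Q(u)|\le\delta,\qquad|P_{u^\perp}Q'(u)^\top\nu|\le2\delta,\qquad\nu^\top Q(u)\ge\delta/M,$$

and the operator $J:=P_{\nu^\perp}Q'(u)|_{u^\perp}:u^\perp\to\nu^\perp$ is invertible with $\|J^{-1}\|\le M$.

Near such a $u$, the image of the unit sphere is a hypersurface with approximate normal $\nu$ that just misses the origin. Seen from the origin, it fills almost a half-space. Note that $(-u,\nu)$ is a near-zero whenever $(u,\nu)$ is.

**Lemma 1** *Let $(u,\nu)$ be a near-zero, let $|L|\le1$ and $|y|\le1$, and let $\varrho:2M^{40}\mathbb B\to\mathbb R^k$ be continuous with $|\varrho(w)|\le\delta^2|w|^2$. Assume one of the following:*

*(a) $|L|\le M^{-3}$, $\nu^\top Lu\le0$ and $\nu^\top y\ge1/M$;*

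*(b) $\nu^\top Lu\le-M^{-4}$.*

*Then $Q(w)+Lw+\varrho(w)=y$ has a solution $w=(u+h)/\tau$ with $|h|\le M^{-7}$ and $M^{-40}\le\tau\le M^{-9}$. If $L=0$ and $\varrho=0$, then $Q'(w)$ is invertible.*

*Proof* For $\tau\in[M^{-40},M^{-9}]$ put $r(\tau):=4M(\delta+\tau|L|+\tau^2)\le M^{-7}$. For $h\in u^\perp$ with $|h|\le r=r(\tau)$, we seek a zero of

$$\Phi(h,\tau):=Q(u)+Q'(u)h+Q(h)+\tau L(u+h)-\tau^2y+\tau^2\varrho\big((u+h)/\tau\big).$$

The last term has norm at most $4\delta^2$. Put $\Phi_1:=J^{-1}P_{\nu^\perp}\Phi$ and $\Phi_2:=\nu^\top\Phi$. Then

$$|\Phi_1-h|\le M(\delta+Mr^2+2\tau|L|+\tau^2+4\delta^2)\le r/2+M^2r^2<r.$$

Hence $h^\top\Phi_1>0$ when $|h|=r$. Next,

$$\Phi_2=\nu^\top Q(u)+\tau\nu^\top Lu-\tau^2\nu^\top y+\eta,$$

where

$$|\eta|\le2\delta r+Mr^2+\tau|L|r+4\delta^2\le2Mr^2\le M^4(\delta^2+\tau^2|L|^2+\tau^4).$$

At $\tau=M^{-40}=\delta^2$ this gives $\Phi_2\ge\delta/M-2\delta^2-3M^4\delta^2>0$. At $\tau=M^{-9}$ it gives

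$$\Phi_2\le-M^{-19}+3M^{-20}<0\ \text{ in case (a)},\qquad\Phi_2\le-M^{-13}+4M^{-14}<0\ \text{ in case (b)}.$$

In the variables $(h/r(\tau),\tau)$, the field $(\Phi_1,-\Phi_2)$ therefore points outward on every face of a cylinder. By Brouwer's theorem, it has a zero.

Now let $L=0$ and $\varrho=0$, so that (a) holds. Suppose that $\lambda^\top Q'(u+h)=0$ with $|\lambda|=1$. Since $Q'(u+h)(u+h)=2\tau^2y$, we have $\lambda^\top y=0$. Restricting $\lambda^\top Q'(u+h)=0$ to $u^\perp$ gives $|J^\top P_{\nu^\perp}\lambda|\le2\delta+2M|h|$, so $|P_{\nu^\perp}\lambda|\le M^{-4}$. But then $|\lambda^\top y|\ge1/(2M)-M^{-4}>0$, a contradiction. □

**Proposition 1** *Assume that $|Q'(a)|\ge|a|$ for all $a$, and that*

*(P1) for every unit $y$, some near-zero satisfies $\nu^\top y\ge1/M$;*

*(P2) for every $L\perp\mathscr D(Q)$, some near-zero satisfies $|\nu^\top Lu|\ge|L|/M$.*

*Let $G:\rho\mathbb B\to\mathbb R^k$ be of class $C^2$ with $|G''(w)-Q''|\le M^{-40}$ on $\rho\mathbb B$. Put $\lambda_0:=|G'(0)|+|G(0)|^{1/2}$. If $M^{42}\lambda_0\le\rho$, then $G$ has a zero in $M^{42}\lambda_0\mathbb B$.*

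*Proof* The operator $T:a\mapsto Q'(a)$ maps $\mathbb R^k$ onto $\mathscr D(Q)$, and $\|T^{-1}\|\le1$. The mapping

$$a\mapsto-T^{-1}P_{\mathscr D(Q)}\big(G'(a)-Q'(a)\big)$$

sends $2\lambda_0\mathbb B$ into itself. At a fixed point $a$ we have $G'(a)\perp\mathscr D(Q)$. Since $|G''|\le3M$,

$$\lambda:=\max\{|G'(a)|,|G(a)|^{1/2}\}\le7M\lambda_0.$$

If $\lambda=0$, then $a$ is a zero. Otherwise, Taylor's formula gives

$$\lambda^{-2}G(a+\lambda w)=Q(w)+Lw+\varrho(w)-y\qquad(|w|\le2M^{40}),$$

with $L\perp\mathscr D(Q)$, $\max\{|L|,|y|\}=1$ and $|\varrho(w)|\le\delta^2|w|^2$. All the points $a+\lambda w$ lie in $M^{42}\lambda_0\mathbb B$.

If $|L|\le M^{-3}$, then $|y|=1$, and we choose a near-zero by (P1). Otherwise we choose one by (P2). Replacing $u$ by $-u$ if necessary, we have $\nu^\top Lu\le0$. Lemma 1 now applies. □

## 4 The Distribution of Near-Zeros

Throughout this section, $Q$ is Gaussian, $k$ is sufficiently large, and

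$$M:=k^6,\qquad\delta:=M^{-20},\qquad\varepsilon:=\delta/k,\qquad\theta:=1/(1+\varepsilon^2).$$

Let $K$ be $d$-wide with $0\le d\le c_0k/\log k$. The small absolute constant $c_0>0$ is chosen in Lemma 3.

We define a probability measure $\mu$ on the set $\Xi$ of pairs $\xi=(u,\nu)$ of unit vectors. Take $E_0,e$ from Definition 1, and put $E_1:=E_0^\perp$. Choose the following independently and uniformly:

- $\nu$ on the unit sphere of $\mathbb R^k$;
- $v$ on the unit sphere of $E_0$;
- $z$ in the ball of $E_1$ with center $k^{-2}P_{E_1}e$ and radius $k^{-3}/2$.

Put $u:=\sqrt{1-|z|^2}\,v+z$. Then

$$|z|\le2k^{-2},\qquad u+\tfrac12k^{-3}\mathbb B\subset K,\qquad\Big\|\int uu^\top d\mu\Big\|\le\frac2k. \tag{5}$$

For $d=0$, the vectors $u$ and $\nu$ are independent and uniform on the sphere.

Let $\mathscr T_\xi\subset\mathscr Q_k$ be the $(2k-1)$-dimensional space of tensors

$$X=b\otimes u\otimes u+\tfrac1{\sqrt2}\,\nu\otimes(a\otimes u+u\otimes a),\qquad b\in\mathbb R^k,\ a\perp u.$$

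Here $|X|^2=|a|^2+|b|^2$. The orthogonal projector $\Pi_\xi$ onto $\mathscr T_\xi$ satisfies

$$|\Pi_\xi Q|^2=|Q(u)|^2+\tfrac12|P_{u^\perp}Q'(u)^\top\nu|^2=|Q(u)|^2+2|P_{u^\perp}H_\nu u|^2. \tag{6}$$

We detect near-zeros by the random measure $\pi$ given by

$$d\pi:=\Lambda_\xi\,d\mu,\qquad\Lambda_\xi:=(1+\varepsilon^{-2})^{(2k-1)/2}\exp\Big(-\frac{|\Pi_\xi Q|^2}{2\varepsilon^2}\Big).$$

For fixed $\xi$, the weight $\Lambda_\xi$ is a probability density with respect to the law of $Q$. Under this density, $\Pi_\xi Q$ has covariance $\theta\varepsilon^2I=(1-\theta)I$, and the orthogonal component of $Q$ is unchanged.

The weight is even in $Q$. Let $\Lambda_\xi^j$ be its component in the chaos of order $2j$, and put $\Lambda_\xi^{\ge j}:=\sum_{i\ge j}\Lambda^i_\xi$. The covariance just computed shows that

$$\Lambda^0_\xi=1,\qquad\Lambda_\xi^1=-\tfrac\theta2\big(|\Pi_\xi Q|^2-(2k-1)\big). \tag{7}$$

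For two pairs $\xi,\xi'$ write

$$q:=u^\top u',\qquad p:=\nu^\top\nu',\qquad\varsigma:=\max\{|q|,|p|,k^{-1/2}\},$$

$$R:=\mathbb E\Lambda_\xi\Lambda_{\xi'},\qquad R_j:=\mathbb E\Lambda^j_\xi\Lambda^j_{\xi'}.$$

**Lemma 2** *Let $c_1,\dots,c_{2k-1}$ be the cosines of the principal angles between $\mathscr T_\xi$ and $\mathscr T_{\xi'}$. They consist of $q^2$ repeated $k-2$ times, $|qp|$ repeated $k-2$ times, and three further numbers. All are at most $3\varsigma$. Moreover, as power series,*

$$\sum_jR_j\zeta^j=\prod_i(1-\zeta\theta^2c_i^2)^{-1/2}. \tag{8}$$

*Proof* For $X\in\mathscr T_\xi$ and $X'\in\mathscr T_{\xi'}$,

$$\begin{aligned}\langle X,X'\rangle={}&q^2b^\top b'+\sqrt2\,q\big((b^\top\nu')(a'^\top u)+(b'^\top\nu)(a^\top u')\big)\\&+p\big(q\,a^\top a'+(a^\top u')(a'^\top u)\big).\end{aligned}$$

Its modulus is at most $\varsigma(|b|+\sqrt2|a|)(|b'|+\sqrt2|a'|)\le3\varsigma|X||X'|$.

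Choose planes $U_1\ni u,u'$ and $U_2\ni\nu,\nu'$. The bilinear form above splits into three orthogonal blocks. On $b,b'\in U_2^\perp$ it is $q^2I$, and on $a,a'\in U_1^\perp$ it is $qpI$. The remaining block has size three.

In suitable orthonormal bases, the coordinates of $\Pi_\xi Q$ and $\Pi_{\xi'}Q$ form independent Gaussian pairs with correlations $c_i$. A two-dimensional Gaussian integral shows that the $i$-th pair contributes the factor $(1-\theta^2c_i^2)^{-1/2}$ to $R$. Evaluating $\Lambda_{\xi'}$ at a copy of $Q$ with cross-covariance $\rho I$ replaces $c_i$ by $\rho c_i$. This gives (8) with $\zeta=\rho^2$. □

**Lemma 3** *If $c_0$ is small enough, then*

$$\iint_{\varsigma>1/10}R\,d\mu\,d\mu\le e^{-k/C},\qquad\iint_{q\ge1-1/k}R\,d\mu\,d\mu\le2^{-k/2}k^{C(d+1)}. \tag{9}$$

*Let $j,l\in\{0,\dots,4\}$, and let $\phi$ be a measurable mapping from $\Xi$ to a Euclidean space with $|\langle\phi(\xi),\phi(\xi')\rangle|\le\varsigma^l$. Then*

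$$\mathbb E\Big|\int\Lambda_\xi^{\ge j}\phi(\xi)\,d\mu\Big|^2\le Ck^{-j-l/2}. \tag{10}$$

*The same bound holds with $\Lambda^j_\xi$ in place of $\Lambda_\xi^{\ge j}$.*

*Proof* Condition on $z,z'$, and put $q_0:=v^\top v'$. The variables $q_0$ and $p$ are independent, with densities at most

$$\sqrt k\,(1-q_0^2)^{(k-d-3)/2}\quad\text{and}\quad\sqrt k\,(1-p^2)^{(k-3)/2}.$$

We have $|q-q_0|\le8k^{-4}$. Projection onto $E_0$ does not increase the area spanned by $u,u'$, so also $1-q^2\ge(1-8k^{-4})(1-q_0^2)$.

At $\zeta=1$, each factor in (8) is at most $\varepsilon^{-1}$. Use this bound for the three unspecified factors, for $d+1$ factors with $c_i=q^2$, and for one factor with $c_i=|qp|$. The product of $R$ and the two densities is then at most

$$2k\,\varepsilon^{-(d+5)}(1+q^2)^{-(k-d-3)/2}\Big(\frac{1-p^2}{1-q^2p^2}\Big)^{(k-3)/2}.$$

The last two factors are at most $1$. If $\varsigma>1/10$, one of them is exponentially small in $k$. Since $\varepsilon=k^{-121}$, the first bound in (9) follows for small $c_0$. The second follows because $1+q^2\ge2-2/k$ on its domain.

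Now let $\varsigma\le1/10$, and put $\kappa:=\sum_ic_i^2$. By Lemma 2,

$$\kappa\le2k\varsigma^4+27\varsigma^2\le\min\{29k\varsigma^4,\ 1+k\varsigma^2/50\}.$$

Since $(1-s)^{-1/2}\le e^s$ on $[0,\frac12]$, we have $R\le e^\kappa$. The coefficients in (8) are nonnegative. If $0<4\kappa<1$, evaluation at $\zeta=1/(4\kappa)$ gives $\sum_{i\ge j}R_i\le e^{1/4}(4\kappa)^j$. In all cases, therefore,

$$\sum_{i\ge j}R_i\le2(4\kappa)^je^\kappa\le C(k\varsigma^4)^je^{k\varsigma^2/50}.$$

The displayed densities imply $\iint e^{k\varsigma^2/10}\,d\mu\,d\mu\le C$. The left-hand side of (10) is at most $\iint\varsigma^l\sum_{i\ge j}R_i\,d\mu\,d\mu$. Hence these estimates and (9) prove (10). The last assertion follows from the orthogonality of the chaoses. □

Put $\sigma(\xi):=\operatorname{sign}(\nu^\top Q(u))$. The next lemma says that $\pi$ is carried by near-zeros, and that their orientations almost cancel.

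**Lemma 4** *With probability at least $1-C/k$, the following hold:*

*(a) $0.9\le\pi(\Xi)\le2$;*

*(b) $|\int\sigma\nu\,d\pi|\le k^{-2}$;*

*(c) the set of $\xi$ for which $(u,\sigma\nu)$ is not a near-zero has $\pi$-measure at most $k^{-3}$;*

*(d) $(\pi\times\pi)\{q\ge1-1/k\}\le2^{-k/2}k^{C(d+1)}$.*

*Proof* By (10), $\mathbb E(\pi(\Xi)-1)^2\le C/k$, which gives (a). Part (d) follows from (9) and Markov's inequality.

For (b), fix $\xi,\xi'$ with $\varsigma\le1/10$. The covariance $\Gamma$ of $(\Pi_\xi Q,\Pi_{\xi'}Q)$ satisfies $\Gamma\succeq\frac12I$ by Lemma 2. Under the density $\Lambda_\xi\Lambda_{\xi'}/R$, this vector is centered Gaussian with covariance $(\Gamma^{-1}+\varepsilon^{-2}I)^{-1}$. That matrix differs from $\varepsilon^2I$ by at most $2\varepsilon^4$ in operator norm.

Since $\nu\otimes u\otimes u$ is a unit vector of $\mathscr T_\xi$, the correlation of $\nu^\top Q(u)$ and $\nu'^\top Q(u')$ has modulus at most $4\varepsilon^2$. By the arcsine formula, the same bound holds for the correlation of their signs. Using (9) for the other pairs, we get

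$$\mathbb E\Big|\int\sigma\nu\,d\pi\Big|^2\le C\varepsilon^2+e^{-k/C},$$

and (b) follows.

For (c), fix $\xi$ and work under the density $\Lambda_\xi$. By (4), the event $|\Pi_\xi Q|>\delta=k\varepsilon$ has probability at most $e^{-k}$. The event $|\nu^\top Q(u)|<\delta/M$ has probability at most $k/M$.

The operator $J$ depends only on the component of $Q$ orthogonal to $\mathscr T_\xi$. In orthonormal bases its entries are independent $N(0,2)$ variables. If $\|J^{-1}\|>M$, some column lies within $\sqrt k/M$ of the span of the others. This has probability at most $k^{3/2}/M$.

In view of (6), the expected $\pi$-measure of the set in (c) is at most $k^{-4}$. Markov's inequality completes the proof. □

It remains to exclude that $\nu$, or $\nu\otimes u$, concentrates near a hyperplane depending on $Q$. For this we expand $\pi$ in chaoses, until (10) makes the remainder negligible.

**Lemma 5** *With probability at least $1-C/k$, we have $\int\nu\nu^\top d\pi\succeq I/(2k)$.*

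*Proof* With $\phi:=\nu\nu^\top-I/k$,

$$\int\nu\nu^\top d\pi=\frac{\pi(\Xi)}kI+\int\Lambda^1_\xi\phi\,d\mu+\int\Lambda_\xi^{\ge2}\phi\,d\mu.$$

By (10) with $j=l=2$, the last term has norm at most $1/(10k)$ with probability at least $1-C/k$.

Define a symmetric matrix $N$ by $b^\top Nb:=2\int|P_{u^\perp}H_bu|^2d\mu$. By (6), (7) and integration over $\nu$, the middle term equals

$$-\frac\theta{k(k+2)}\Big(N-\frac{\operatorname{tr}N}kI\Big).$$

For a fixed unit $b$, the number $b^\top Nb$ is a positive semidefinite quadratic form in the standard Gaussian symmetric matrix $H_b$. This form has trace $k-1$, and its norm is at most $4/k$ by (5). By (4) and a net argument, $\|N-(k-1)I\|\le k/20$ with probability at least $1-e^{-k}$. The middle term then has norm at most $1/(10k)$. Now apply Lemma 4(a). □

For $L=Q'(a)$, the number $\nu^\top Lu=\nu^\top Q'(u)a$ is small at every near-zero. The next lemma shows that there are no other linear relations of this kind.

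**Lemma 6** *Let $d=0$. With probability at least $1-C/k$, we have $|Q'(a)|\ge|a|$ for all $a$, and*

$$\int(\nu^\top Lu)^2d\pi\ge\frac{|L|^2}{2k^2}\qquad\forall L\perp\mathscr D(Q). \tag{11}$$

*Proof* Put $\mathscr Y:=\mathbb R^{k\times k}$ and $Y:=\nu u^\top\in\mathscr Y$. The left-hand side of (11) is the quadratic form of the operator

$$\int Y\otimes Y\,d\pi=k^{-2}I+W_1+W_2+W_{\ge3},$$

where $W_j:=\int\Lambda^j_\xi\,Y\otimes Y\,d\mu$, and $W_{\ge3}$ is defined likewise. We show that, with probability at least $1-C/k$, each of the last three forms has modulus at most $k^{-2}/10$ on unit matrices $L\perp\mathscr D(Q)$.

*Step 1: the remainder.* Since $\langle Y,Y'\rangle^2=q^2p^2\le\varsigma^4$, estimate (10) gives

$$\mathbb E|W_{\ge3}|^2\le Ck^{-5},\qquad\mathbb E|W_2|^2\le Ck^{-4}.$$

The first bound settles $W_{\ge3}$. The second is just too weak for $W_2$, and we improve it by symmetry.

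*Step 2: the term $W_2$.* Let $V\in\mathscr Y\otimes\mathscr Y\otimes\mathscr Q_k^{\otimes4}$ be the kernel of $W_2$. Then $|V|^2\le Ck^{-4}$. For $0\le s\le4$, regard $V$ as an operator

$$V_s:\mathscr Y\otimes\mathscr Q_k^{\otimes s}\to\mathscr Y\otimes\mathscr Q_k^{\otimes(4-s)}.$$

For orthogonal $O$, the substitution $(u,\nu,Q)\mapsto(Ou,\nu,Q\circ O^{-1})$ preserves $\mu$, the law of $Q$, and the weight. By uniqueness of kernels, $V_s$ commutes with the induced action of $O$.

We claim that every nonzero invariant subspace of $\mathscr Y\otimes\mathscr Q_k^{\otimes s}$ has dimension at least $k$. The action involves $2s+1$ tensor indices. A diagonal sign matrix multiplies a coordinate tensor by $\prod_{i\in\mathcal I}O_{ii}$, where $\mathcal I$ is the set of values occurring an odd number of times among these indices. Thus $1\le|\mathcal I|\le9$.

A nonzero invariant subspace contains a common eigenvector of the sign matrices, belonging to some such $\mathcal I$. Applying permutation matrices gives $\binom k{|\mathcal I|}\ge k$ eigenvectors belonging to different sets. They are orthogonal, which proves the claim.

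Apply the claim to the top eigenspace of $V_s^*V_s$. It follows that $\|V_s\|^2\le|V|^2/k$.

By the diagram formula, $\mathbb E\operatorname{tr}W_2^4$ is a sum of boundedly many contractions of four copies of $V$. In each of them, the first two copies share one $\mathscr Y$-index and some number $s$ of Gaussian indices. Contracting these indices yields a tensor of norm at most $\|V_s\||V|\le|V|^2/\sqrt k$. The same holds for the last two copies. What remains is an inner product of the two resulting tensors. Hence

$$\mathbb E\|W_2\|^4\le\mathbb E\operatorname{tr}W_2^4\le C|V|^4/k\le Ck^{-9},$$

and Markov's inequality settles $W_2$.

*Step 3: the term $W_1$.* Put $t:=(\operatorname{tr}H_i)_i$ and $\beta:=10^{-3}$. By (4), Gaussian tail bounds and net arguments, with probability at least $1-e^{-k}$ all unit $a,b$ satisfy

$$\|H_b\|\le C\sqrt k,\qquad|H_b|^2=\tfrac{k(k+1)}2+O(k^{3/2}),\qquad\sum_i|H_ia|^2=\tfrac{k(k+1)}2+O(k^{3/2}). \tag{12}$$

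The last relation gives $|Q'(a)|\ge|a|$. The same net argument shows that $\mathbb E\max_{|b|=1}\|H_b\|^2\le Ck$.

For a unit matrix $L$ with rows $l_i^\top$, define

$$S_1:=|Q|^2,\quad S_2:=|t|^2,\quad S_3:=\sum_jl_j^\top H_tl_j,\quad S_4:=\sum_{i,j}|H_il_j|^2,$$

$$S_5:=\sum_{i,j}\langle H_i,H_j\rangle\,l_i^\top l_j,\quad S_6:=\sum_{i,j}l_j^\top H_iH_jl_i,\quad S_7:=\Big|\sum_iH_il_i\Big|^2.$$

Their means for deterministic $L$ do not depend on $L$. They are, in order,

$$\tfrac{k^2(k+1)}2,\quad k^2,\quad k,\quad\tfrac{k(k+1)}2,\quad\tfrac{k(k+1)}2,\quad\tfrac{k+1}2,\quad\tfrac{k+1}2.$$

We claim that, with probability at least $1-C/k$, each $S_j$ is within $2\beta k^2$ of its mean for all unit $L\perp\mathscr D(Q)$.

For $S_1$ and $S_2$ this follows from Chebyshev's inequality, since their variances are $O(k^3)$. In particular, $|t|\le2k$. For $S_3,S_4,S_5$ it then follows from (12). The condition $L\perp\mathscr D(Q)$ says exactly that $S_7=0$.

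The terms of $S_6$ with $i=j$ contribute $O(k)$ by (12). The sum of the other terms is four times the average, over all $\mathcal I\subset\{1,\dots,k\}$, of $B_{\mathcal I}(L,L)$, where

$$B_{\mathcal I}(L,L'):=\sum_{i\in\mathcal I,\ j\notin\mathcal I}l_j^\top H_iH_jl_i'.$$

Condition on the $H_j$ with $j\notin\mathcal I$. For unit $L,L'$, the variable $B_{\mathcal I}(L,L')$ is then centered Gaussian, with variance at most

$$\sum_{i\in\mathcal I}\Big|\sum_{j\notin\mathcal I}l_j(H_jl_i')^\top\Big|^2\le\max\{\|H_b\|^2\mid|b|=1,\ b_i=0\ \forall i\in\mathcal I\}.$$

A net argument in dimension $k^2$ gives $\mathbb E\|B_{\mathcal I}\|^2\le Ck^2\cdot k$. Jensen's and Markov's inequalities now prove the claim for $S_6$.

The formulas for the fourth and sixth moments on the sphere give

$$\int|Q(u)|^2(\nu^\top Lu)^2d\mu=\frac{2S_1+S_2+4S_3+8S_4}{k^2(k+2)(k+4)}, \tag{13}$$

$$\int|H_\nu u|^2(\nu^\top Lu)^2d\mu=\frac{S_1+2(S_4+S_5+S_6+S_7)}{k^2(k+2)^2}. \tag{14}$$

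With $a:=L^\top\nu$, they also give

$$\int(u^\top H_\nu u)^2(\nu^\top Lu)^2d\mu=\int\frac{\big((t^\top\nu)^2+2|H_\nu|^2\big)|a|^2+4(t^\top\nu)\,a^\top H_\nu a+8|H_\nu a|^2}{k(k+2)(k+4)}\,d\mu. \tag{15}$$

We have $\int|a|^2d\mu=1/k$ and $\int(t^\top\nu)^2|a|^2d\mu\le3|t|^2/k^2$. By (12), the value of (15) is therefore $k^{-2}+O(k^{-5/2})$. Its mean is $k^{-2}$.

By (6) and (7), $\langle L,W_1L\rangle$ is $-\theta/2$ times the deviation from its mean of the combination of (13), (14), (15) with coefficients $1,2,-2$. Consequently,

$$|\langle L,W_1L\rangle|\le33\beta k^{-2}+Ck^{-5/2}\le k^{-2}/10.$$

The three steps together prove (11). □

## 5 Main Covering Results

We begin with quadratic mappings. In the proofs we may assume that $k$ is large, since otherwise the bound $1-C/k$ is void for a suitable $C$. Also, $|Q|\le M=k^6$ with probability at least $1-1/k$, because $\mathbb E|Q|^2\le k^3$.

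**Theorem 1** *With probability at least $1-C/k$, a Gaussian $Q\in\mathscr Q_k$ has the following property. Let $G:\rho\mathbb B\to\mathbb R^k$ be of class $C^2$, and assume that*

$$\max_{w\in\rho\mathbb B}|G''(w)-Q''|\le k^{-240},\qquad r:=k^{252}\big(|G'(0)|+|G(0)|^{1/2}\big)\le\rho.$$

*Then $G$ has a zero in $r\mathbb B$. In particular, $Q+L$ is surjective for every linear $L:\mathbb R^k\to\mathbb R^k$.*

*Proof* Take $d=0$, and assume the conclusions of Lemmas 4–6. For a unit $y$, Lemma 5 gives $\int|\nu^\top y|\,d\pi\ge1/(2k)$. By Lemma 4(b),

$$\int\max\{\sigma\nu^\top y,0\}\,d\pi\ge\frac1{5k}.$$

The integrand is at most $1$. Hence Lemma 4(a), (c) yield

$$\pi(\Xi_y)\ge\frac1{6k},\qquad\Xi_y:=\{\xi\mid(u,\sigma\nu)\text{ is a near-zero},\ \sigma\nu^\top y\ge1/M\}. \tag{16}$$

This proves (P1).

For a unit $L\perp\mathscr D(Q)$, estimate (11) shows that the set $\{|\nu^\top Lu|\ge1/M\}$ has $\pi$-measure at least $1/(2k^2)-2/M^2>k^{-3}$. By Lemma 4(c), (P2) holds as well. Proposition 1 completes the proof. □

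**Theorem 2** *Let $K\subset\mathbb R^k$ be a fixed $d$-wide cone with $0\le d\le c_0k/\log k$. With probability at least $1-C/k$, a Gaussian $Q\in\mathscr Q_k$ has the following property. For every $y\ne0$, the equation $Q(w)=y$ has at least $2^{k/2}k^{-C(d+1)}$ solutions $w\in K$ at which $Q'(w)$ is invertible. In particular, it has at least one.*

*Proof* By homogeneity, let $|y|=1$. The proof of (16) used only Lemmas 4 and 5, so (16) holds for the present $\mu$. Consider $\xi\in\Xi_y$ in the support of $\mu$. Lemma 1 gives a solution $w=(u+h)/\tau$ with $Q'(w)$ invertible and $|h|\le M^{-7}$. It lies in $K$ by (5).

Suppose that there are exactly $N<\infty$ such solutions. Partition these $\xi$ into $N$ classes, assigning $\xi$ to the first solution whose direction lies within $2M^{-7}$ of $u$. Any two members of a class satisfy $q\ge1-1/k$. By the Cauchy–Schwarz inequality,

$$(\pi\times\pi)\{q\ge1-1/k\}\ge\frac{\pi(\Xi_y)^2}N\ge\frac1{36k^2N}.$$

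Lemma 4(d) gives the asserted bound on $N$. □

We return to (1). Fix $A\in\mathbb R^{m\times n}$ of corank $k\ge1$, with $n\ge m$. Let $P$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$. Fix a $k$-dimensional subspace $E\subset\ker A$; for square systems, $E=\ker A$. Identify $E$ and $(\operatorname{im}A)^\perp$ isometrically with $\mathbb R^k$.

With a symmetric bilinear mapping $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ we associate

$$Q_B(w):=PB[w,w],\qquad w\in E.$$

If $B$ is standard Gaussian for the Frobenius norm, then $Q_B$ is Gaussian in $\mathscr Q_k$. We say that a $C^2$ mapping $F$ *has data $(A,B)$* if $F(\bar u)=0$, $F'(\bar u)=A$ and $F''(\bar u)=B$.

**Theorem 3** *For all $B$ outside a set of Gaussian measure at most $C/k$, every $F$ with data $(A,B)$ has the following property. There are a closed ball $U$ centered at $\bar u$ and $c,\gamma>0$ such that each $\widetilde F\in C^2(U,\mathbb R^m)$ with $\|\widetilde F-F\|_{C^2(U)}\le\gamma$ has a zero $u\in U$ satisfying*

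$$|u-\bar u|\le c\big(|\widetilde F(\bar u)|^{1/2}+|\widetilde F'(\bar u)-A|\big).$$

*In particular, (2) holds with $\Omega=\mathbb R^n$ for all $y$ near $0$.*

*Proof* Let $Q_B$ have the property in Theorem 1, and take $\bar u=0$. We apply the implicit function theorem to

$$(I-P)\widetilde F(w+\psi)=0,\qquad w\in E,\quad\psi\in(\ker A)^\perp.$$

For all $\widetilde F$ near $F$ in $C^2(U)$, it gives a $C^2$ solution $\psi=\psi(w)$ on a fixed ball of $E$. Put $G(w):=2P\widetilde F(w+\psi(w))$. Both $\psi$ and $G$ depend continuously on $\widetilde F$ in the $C^2$ norms. Since $PA=0$,

$$|\psi(0)|+|G(0)|=O(|\widetilde F(0)|),\qquad|G'(0)|=O\big(|\widetilde F(0)|+|\widetilde F'(0)-A|\big).$$

For $\widetilde F=F$ we have $\psi(0)=0$, $\psi'(0)=0$ and $G''(0)=Q_B''$. Choose first $\rho$ and then $\gamma$ small enough. Then $G$ satisfies the assumptions of Theorem 1 whenever $\|\widetilde F-F\|_{C^2(U)}\le\gamma$. The resulting zero $w$ of $G$ gives the zero $u=w+\psi(w)$ of $\widetilde F$, with the stated estimate. For the last assertion, take $\widetilde F=F-y$. □

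**Theorem 4** *Let $K\subset E$ be a fixed $d$-wide cone with $0\le d\le c_0k/\log k$. For all $B$ outside a set of Gaussian measure at most $C/k$, every $F$ with data $(A,B)$ has the following properties.*

*(a) For each $x\notin\operatorname{im}A$, there are at least $2^{k/2}k^{-C(d+1)}$ directions $w\in K$ satisfying (3) and $x\in\frac12B[w,w]+\operatorname{im}A$. For each of them and each $\alpha>0$, there is $\gamma>0$ such that*

$$t^2(x+\gamma\mathbb B)\subset F\big(\bar u+t(w+\alpha\mathbb B)\big)\qquad\forall t\in(0,\gamma].$$

*(b) Let $\bar u\in\Omega$. Suppose that for each nonzero $w\in K$ there is $\alpha>0$ with $\bar u+t(w+\alpha\mathbb B)\subset\Omega$ for all $t\in(0,\alpha]$. Then there is $c>0$ such that (2) holds for all $y$ near $0$ with $|Py|\ge c|y|^2$. If $A=0$, it holds for all $y$ near $0$.*

*Proof* Let $Q:=Q_B$ have the property in Theorem 2, and take $\bar u=0$. If $Q'(w)$ is invertible, then (3) holds. Applying Theorem 2 to $2Px$ therefore proves the first assertion of (a).

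Solve $(I-P)(F(v+\psi)-y)=0$ locally for $\psi=\psi(v,y)\in(\ker A)^\perp$, where $v\in E$. Then $\psi(v,y)=O(|v|^2+|y|)$. Consequently, as $t\searrow0$ and $|y|/t\to0$,

$$t^{-1}\psi(tv,y)\to0,\qquad2t^{-2}PF(tv+\psi(tv,y))\to Q(v),$$

uniformly for bounded $v$.

Let $Q'(w)$ be invertible. By Brouwer's theorem, all continuous mappings sufficiently close to $Q$ on a small ball around $w$ cover a fixed neighborhood of $Q(w)$. Hence, for each $\alpha>0$, there is $\gamma'>0$ such that

$$0<t\le\gamma',\quad|y|\le\gamma't,\quad|2t^{-2}Py-Q(w)|\le\gamma'\quad\Longrightarrow\quad y\in F(t(w+\alpha\mathbb B)). \tag{17}$$

Taking $y\in t^2(x+\gamma\mathbb B)$ with small $\gamma$ completes the proof of (a).

For (b), every unit vector of $(\operatorname{im}A)^\perp$ equals $Q(w)$ for some such $w\in K$. Choose $\alpha$ as in the assumption, and $\gamma'\le\alpha$ as in (17). Finitely many of the balls $Q(w)+\gamma'\mathbb B$ cover the unit sphere. For $y\ne0$ with $|Py|\ge c|y|^2$, put $t:=\sqrt{2|Py|}$. Then $|y|\le t/\sqrt{2c}$. If $c$ is large and $y$ is small, (17) applies with one of the finitely many $w$. It gives a solution in $\Omega$ of norm $O(t)$. Increasing $c$ if necessary, we obtain (2). If $A=0$, then $P=I$, and the restriction on $y$ holds automatically near $0$. □

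*Remark 1* Let $\Omega=\{u\mid h_j(u)\ge0,\ j=1,\dots,d\}$, with $C^1$ functions $h_j$ vanishing at $\bar u$ and $d\le c_0k/\log k$. Suppose that a unit vector $e\in\ker A$ satisfies

$$h_j'(\bar u)e>|h_j'(\bar u)|/k\qquad\forall j. \tag{18}$$

Choose $E\ni e$. Then $K:=\{w\in E\mid h_j'(\bar u)w>0\ \forall j\}$ is $d$-wide and satisfies the assumption in Theorem 4(b). □

## 6 Discussions

*Comparison with covering theorems.* For a single direction $w$, the inclusion in Theorem 4(a) is of the type proved in [1,5,7,8]. What is new is that suitable directions exist for all $x\notin\operatorname{im}A$ simultaneously. This answers the question of [7] about the union over directions, for typical data of large corank.

Sufficient conditions for regular zeros are given in [2], and conditions for stable surjectivity in [3]. A square quadratic mapping has no regular zero, since $Q(w)=0$ implies $Q'(w)w=0$.

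Degree theory cannot explain Theorem 3 either. Let $k\ge3$ be odd. Almost surely, $Q$ has no nontrivial zero, and its degree is zero because $Q(-w)=Q(w)$. By Hopf's theorem, some smooth $G$ without zeros agrees with $Q$ outside $\mathbb B$. As $t\searrow0$, the mappings $t^2G(\cdot/t)$ converge to $Q$ in $C^1$ and have bounded second derivatives, yet they have no zeros. Thus smallness in $C^2$ cannot be replaced by smallness in $C^1$.

*Comparison with results on random systems.* Our measure is the Kostlan–Shub–Smale measure. For it, $k-1$ quadratic forms in $k$ variables have on average $2^{(k-1)/2}$ common real projective zeros [15]. Wschebor [18] and Subag [16] proved that the number of zeros concentrates as $k\to\infty$. For algorithmic questions, see [11].

When $n>m$, the results of [16,18] already give a regular zero with probability tending to one. The essential case of Theorem 3 is therefore $n=m$. Those results concern one random system at a time. Theorem 1 gives solvability for all lower-order terms, which may be chosen after $Q$ is known.

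Several ingredients of Section 4 have precedents. Nazarov and Sodin [12] exploit the near-independence of the signs of very small critical values of a Gaussian field. Truncating the chaos expansion of an averaged density is familiar from the low-degree method [10]. Bounding a fourth moment by contractions of kernels is as in [13].

*Limits of the constrained results.* Fix $y\ne0$. Each real projective zero of the $k-1$ components of $Q$ orthogonal to $y$ yields two solutions of $Q(w)=y$ with probability $1/2$. By [15] and rotation invariance, the expected number of solutions in $\mathbb R^{k-d}\times\mathbb R_+^d$ is therefore $2^{(k-1)/2-d}$.

For $d=0$, this shows that the count in Theorem 2 is optimal up to a polynomial factor. If $d-k/2\to\infty$, the expected fraction of covered directions tends to zero. Hence the admissible number of constraints is optimal up to a factor of order $\log k$.

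The region excluded in Theorem 4(b) cannot be removed by requiring only that $Q_B$ be typical. Take $F(w,a):=(\frac12Q(w-a),a)$ and $\Omega:=\{(w,a)\mid w_1\ge0\}$, where $Q$ has no nontrivial zero. Then no point $(0,a)$ with $a_1<0$ is covered.

## 7 Application to Complementarity Systems

Let $\bar u$ solve the system

$$f(u)\ge0,\qquad g(u)\ge0,\qquad f(u)^\top g(u)=0, \tag{19}$$

with $C^2$ mappings $f,g:\mathbb R^n\to\mathbb R^n$. For each $i$, choose one of $f_i,g_i$ that vanishes at $\bar u$ and call it $F_i$. Call the other function $h_i$. Every solution of $F(u)=0$, $h(u)\ge0$ then solves (19).

Let $k\ge1$ be the corank of $A:=F'(\bar u)$, and let $d$ be the number of indices with $h_i(\bar u)=0$. We regard the values and first derivatives of $f,g$ at $\bar u$ as fixed.

**Corollary 1** *For all $F''(\bar u)$ outside a set of Gaussian measure at most $C/k$, the following hold.*

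*(a) Let $d=0$. If $(\tilde f,\tilde g)$ is sufficiently close to $(f,g)$ in $C^2$ on a fixed ball around $\bar u$, then the perturbed system has a solution within $O(\sqrt\eta)$ of $\bar u$. Here $\eta$ is the $C^1$ distance between the data.*

*(b) Let $1\le d\le c_0k/\log k$, and let a unit $e\in\ker A$ satisfy (18) for the indices with $h_j(\bar u)=0$. Fix $(x^1,x^2)$ with $x^1\notin\operatorname{im}A$. For all $(y^1,y^2)$ near $(x^1,x^2)$ and all small $t>0$, the system with $F,h$ replaced by $F-t^2y^1$, $h-t^2y^2$ has a solution within $O(t)$ of $\bar u$.*

*Proof* In (a), Theorem 3 gives a zero of $\widetilde F$ near $\bar u$. The inequalities $\tilde h\ge0$ hold there by continuity.

In (b), take $K$ from Remark 1, and choose $w\in K$ for $x^1$ by Theorem 4(a). For small $\alpha$, we obtain $u\in\bar u+t(w+\alpha\mathbb B)$ with $F(u)=t^2y^1$. If $h_j(\bar u)=0$, then $h_j(u)\ge\frac t2h_j'(\bar u)w>t^2y_j^2$ for small $t$. The remaining inequalities hold by continuity. □

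The corollary uses the full Gaussian measure on second derivatives. It does not apply to Karush–Kuhn–Tucker systems, whose second derivatives lie in a proper subspace. That case, and the removal of the logarithm in the bound on $d$, are not treated here.

## References

1. Arutyunov, A.V., Izmailov, A.F.: Covering on a convex set in the absence of Robinson's regularity. SIAM J. Optim. **30**, 604–629 (2020)
2. Arutyunov, A.V., Karamzin, D.Yu.: Regular zeros of quadratic maps and their application. Sb. Math. **202**, 783–806 (2011)
3. Arutyunov, A.V., Zhukovskiy, S.E.: Properties of surjective real quadratic maps. Sb. Math. **207**, 1187–1214 (2016)
4. Avakov, E.R.: Theorems on estimates in the neighborhood of a singular point of a mapping. Math. Notes **47**, 425–432 (1990)
5. Fischer, A., Izmailov, A.F., Jelitte, M.: Stability of singular solutions of nonlinear equations with restricted smoothness assumptions. J. Optim. Theory Appl. **196**, 1008–1035 (2023)
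6. Gfrerer, H.: On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs. Set-Valued Var. Anal. **22**, 79–115 (2014)
7. Izmailov, A.F., Jelitte, M.: Covering for set-valued mappings in the absence of metric regularity. Manuscript
8. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: stability issues. Math. Program. **168**, 475–507 (2018)
9. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997)
10. Kunisky, D., Wein, A.S., Bandeira, A.S.: Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636 (2019)
11. Montanari, A., Subag, E.: Tight Lipschitz hardness for solving random polynomial equations. arXiv:2611.28390 (2026)
12. Nazarov, F., Sodin, M.: Fluctuations in the number of nodal domains. J. Math. Phys. **61**, 123302 (2020)
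13. Nualart, D., Peccati, G.: Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab. **33**, 177–193 (2005)
14. Roubal, T.: Anisotropic higher-order semiregularity of degenerate generalized equations. arXiv:2607.29114 (2026)
15. Shub, M., Smale, S.: Complexity of Bezout's theorem II: volumes and probabilities. In: Computational Algebraic Geometry, Progr. Math. **109**, pp. 267–285. Birkhäuser, Boston (1993)
16. Subag, E.: Concentration for the zero set of large random polynomial systems. arXiv:2303.11924 (2023)
17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
18. Wschebor, M.: On the Kostlan–Shub–Smale model for random polynomial systems. Variance of the number of roots. J. Complexity **21**, 773–789 (2005)
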